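\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\w}{\bm{w}}
\newcommand{\x}{\bm{x}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\av}[1]{\overline{#1}}

\title{From Order Parameters to the Hessian Spectrum in the Tree-Committee
Machine: A Short Proof without Replicas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Annesi, Straziota and Malatesta found by a replica computation that the
Stieltjes transform of the Hessian of a trained wide tree committee machine,
with square loss and erf activation, solves a cubic equation. We give a short
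rigorous proof. It starts from the premise of their computation: the hidden
units are equivalent (second-layer weights $\pm1$ and a common limiting squared
norm $Q$), and the training loss has a deterministic limit. It uses no ansatz on
the overlap distribution. First, we prove one resolvent equation for all weight
vectors in a large ball at once, so that their dependence on the data is
irrelevant. Secondly, we read the only remaining coefficient off the
stationarity condition. The spectrum turns out to depend on the trained state
only through $Q$ and the training loss, and its mean only through $Q$. Our
coefficients equal the replica ones at every replica symmetric or one-step
saddle point. We do not prove the replica predictions for the values of the
order parameters.
\end{abstract}

\section{Introduction}

How much must be known about a trained network in order to predict the curvature
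of its loss? The question matters because curvature has long served as a proxy
for generalization \cite{HS}. It is delicate because the Hessian is built from
the same data that selected the weights.

One approach is to postulate a random matrix model. Pennington and Bahri
\cite{PB} replace the Hessian of a square loss by the sum of freely independent
Wishart and Wigner matrices, which leads to a cubic equation for its Stieltjes
transform. Rigorous results are available for weights independent of the data
\cite{LM,BGHJ} and along gradient descent \cite{MW}. Critical points have been
studied through the Kac--Rice formula \cite{MBB,AMS}. The rigorous work closest
to ours is that of Asgari, Montanari and Saeed \cite{AMS}, who obtain a matrix
fixed-point equation for the Hessian at fixed width and identify the spectrum at
the minimizer of convex losses.

For the non-convex tree committee machine, Annesi, Straziota and Malatesta
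\cite{ASM} derived a cubic equation at typical minimizers in the large width
limit. This is their main analytical result, and we know of no other derivation
of it. They nest two replica limits, impose a one-step replica symmetry breaking
(1RSB) ansatz on the weights and an annealed ansatz on the auxiliary variables,
and then take a Gaussian limit involving eleven covariances.

\paragraph{Contributions.}
We prove the cubic equation, at zero and positive temperature, under the premise
of \cite{ASM} that the hidden units are equivalent and that the norm and the
training loss have deterministic limits. The proof involves no overlaps. We first
write the usual leave-one-out resolvent identity and make it uniform over the
weights by a union bound. A second union bound and a Taylor expansion give its
large width limit. These steps also cover other smooth losses and bounded smooth
activations, and they do not use the premise.

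Secondly, we observe that the most complicated coefficient of \cite{ASM}, the
shift of the spectrum, needs no computation. Since
$\mathrm{erf}''(u)=-2u\,\mathrm{erf}'(u)$, the shift is a radial derivative of
the data term, and stationarity sets it equal to $2\lambda Q$, where $\lambda$ is
the regularization strength.

The tools are not new. The leave-one-out identity is classical \cite{SB}, and our
fixed-width equation is the analogue for trees of the one in \cite{AMS}. Spectra
concentrate at speed $N^2$ \cite{GZ}, and the idea of combining this speed with a
net to control a Hessian everywhere is taken from Subag \cite[Lemma~3]{Subag}.
A radial derivative also sets the shift of the Hessian in spherical spin glasses
\cite{ABC}.

\section{The Model}

The network has $K\ge2$ hidden units, each with $n=N/K$ inputs and weights
$\w_l\in\mathbb R^n$. There are $P=\alpha N$ independent standard Gaussian
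patterns $\x^\mu=(\x^\mu_1,\dots,\x^\mu_K)\in\mathbb R^N$. The student outputs
\begin{equation}
\hat y^\mu(\w)=\frac1{\sqrt K}\sum_{l=1}^Kc_l\,\varphi(u_l^\mu),
\qquad u_l^\mu=\frac{\w_l\cdot\x_l^\mu}{\sqrt n},
\end{equation}
where the $c_l$ are fixed, bounded uniformly in $K$, and satisfy
$\sum_lc_l^2=K$. Given an independent standard Gaussian teacher $\w^\star$, the
label $y^\mu$ is $\hat y^\mu(\w^\star)$ in regression and its sign in
classification. For $\lambda>0$, the loss and the Hessian of its data term are
\begin{equation}
\cL(\w)=\frac1\alpha\sum_{\mu=1}^P\ell(y^\mu,\hat y^\mu(\w))
+\frac\lambda2\|\w\|^2,
\qquad \cH=\nabla^2\cL-\lambda I .
\end{equation}
Unless stated otherwise, $\ell(y,\hat y)=\frac12(y-\hat y)^2$ and
$\varphi=\mathrm{erf}$, as in \cite{ASM}. We write $\ell_\mu,\ell'_\mu,\ell''_\mu$
for the loss on pattern $\mu$ and its derivatives in $\hat y$. A bar denotes the
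average over patterns, $\av{\theta_\mu}=P^{-1}\sum_\mu\theta_\mu$.

We send $N\to\infty$ first and $K\to\infty$ afterwards. Thus $Z\to0$ means
\[
\lim_{K\to\infty}\limsup_{N\to\infty}\mathbb P(|Z|>\varepsilon)=0
\qquad\text{for every }\varepsilon>0.
\]
The phrase ``with high probability'' refers to $N\to\infty$ at fixed $K$.

\section{The ERM Estimator}

For $0<\beta<\infty$, a \emph{trained state} is a sample from the Gibbs density
proportional to $e^{-\beta\cL}$. For $\beta=\infty$ it is an empirical risk
minimizer (ERM), that is, any measurable choice of a global minimizer of $\cL$.

\subsection{Order parameters}

Let $Q_l=\|\w_l\|^2/n$. The Hessian computation of \cite{ASM} takes as its input
an equilibrium state with equivalent units and deterministic order parameters
(see Section~III\,A there). We keep only the following part of that description:
for some constants $Q$ and $\epsilon_t$,
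\begin{equation}
c_l=\pm1,\qquad \frac1K\sum_l|Q_l-Q|\to0,\qquad \av{\ell_\mu}\to\epsilon_t .
\tag{H}\label{H}
\end{equation}
This places no restriction on the overlap distribution, so full replica symmetry
breaking is allowed.

\subsection{Two consequences of training}

The shift of the spectrum in unit $l$ will turn out to be
\begin{equation}
h_l=\sqrt K\,c_l\,\av{\ell'_\mu\varphi''(u_l^\mu)} .
\label{eq:h}
\end{equation}
The following lemma is all we need to know about training. It does not use
\eqref{H} and is proved in Appendix~\ref{app:eq}.

\begin{lemma}\label{lem:train}
For a trained state with $0<\beta\le\infty$:
\begin{enumerate}
\item[(a)] $h_l-2(\lambda Q_l-1/\beta)$ tends to zero in probability as
$N\to\infty$ at fixed $K$. At any stationary point of $\cL$, $h_l=2\lambda Q_l$
exactly.
\item[(b)] $\E\,\av{(\ell'_\mu)^4}\le48$.
\end{enumerate}
\end{lemma}

\section{Hessian Spectrum at Trained States}

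For a standard Gaussian $g$, define $\Delta(Q)=\E\varphi'(\sqrt Qg)^2$ and
$\Xi(Q)=2\E\varphi''(\sqrt Qg)^2$. For erf,
\begin{equation}
\Delta(Q)=\frac4{\pi\sqrt{1+4Q}},\qquad \Xi(Q)=\frac{32\,Q}{\pi(1+4Q)^{3/2}} .
\end{equation}

\begin{theorem}\label{thm}
Consider either task with square loss and erf activation. Let $\alpha,\lambda>0$
and $0<\beta\le\infty$, and let the trained state satisfy \eqref{H}. Set
\begin{equation}
\Delta=\Delta(Q),\qquad h=2\Big(\lambda Q-\frac1\beta\Big),\qquad
\sigma^2=\frac{\epsilon_t\,\Xi(Q)}\alpha .
\label{eq:coeff}
\end{equation}
Then the empirical spectral distribution of $\cH$ converges weakly, in
probability, to a compactly supported law $\rho$. For non-real $z$, its Stieltjes
transform $\cR(z)=\int(z-x)^{-1}\rho(dx)$ solves
\begin{equation}
1+\Big[h-z+\Delta\Big(1-\frac1\alpha\Big)\Big]\cR
+\Big[\sigma^2+\frac{\Delta(z-h)}\alpha\Big]\cR^2
-\frac{\sigma^2\Delta}\alpha\,\cR^3=0 .
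\label{eq:cubic}
\end{equation}
The law $\rho$ is the free convolution of the semicircle law of mean $h$ and
variance $\sigma^2$ with the Marchenko--Pastur law of mean $\Delta$ and ratio
$1/\alpha$.
\end{theorem}

Equation~\eqref{eq:cubic} is Eq.~(16) of \cite{ASM}, whose constants are
$\Delta_0=\Delta$, $A_1=-h$ and $A_2=\alpha\sigma^2/2$. There, $A_1$ and $A_2$ are
written as longer functions of the 1RSB parameters. Appendix~\ref{app:compare}
checks that these functions reduce to \eqref{eq:coeff} at every saddle point.

The theorem follows from Lemma~\ref{lem:train} and a statement that has nothing
to do with training. Let $\Pi_l$ be the projection on the coordinates of unit $l$,
and put
\begin{gather*}
R_l=\frac1n\Tr\big[\Pi_l(z-\cH)^{-1}\big],\qquad
\Delta_l=c_l^2\Delta(Q_l),\qquad
\sigma_l^2=\frac{c_l^2\,\Xi(Q_l)}{2\alpha}\,\av{(\ell'_\mu)^2},\\
\tau=\frac1{\alpha K}\sum_l\Delta_lR_l,\qquad \delta_K=\sqrt{\frac{\log K}K}.
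\end{gather*}

\begin{proposition}\label{prop}
Let $\varphi$ be any bounded activation with three bounded derivatives. Let $\ell$
be any loss with $\ell''$ bounded and $|\ell'|\le\mathrm{const}\,(1+|y|+|\hat y|)$.
There are constants $\eta_0,C$, independent of $K$, with the following property.
For each $z$ with $|\mathrm{Im}\,z|\ge\eta_0$, with high probability, \emph{every}
$\w$ with $\max_lQ_l\le K^2$ satisfies
\begin{equation}
\frac1K\sum_l\bigg|zR_l-1-R_l\bigg[h_l+\sigma_l^2R_l
+\Delta_l\,\av{\Big(\frac{\ell''_\mu}{1-\ell''_\mu\tau}\Big)}\bigg]\bigg|
\le C\delta_K\Big(1+\av{(\ell'_\mu)^4}\Big).
\label{eq:general}
\end{equation}
\end{proposition}

For equivalent units, the expression inside the absolute value gives the
generic-loss equation of \cite[Appendix~C]{ASM}, with pattern averages in place of
replica averages. If \eqref{H} fails, Proposition~\ref{prop} and
Lemma~\ref{lem:train} still give an asymptotic system of equations for the $R_l$
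in terms of the $c_l$, the $Q_l$ and the training loss. The proposition and the
theorem are proved in Appendix~\ref{app:hess}.

\section{Flatness is set by the norm and the training loss}
\label{sec:flat}

The cubic can be rewritten as $z=\zeta(\cR)$, where
\begin{equation}
\zeta(R)=\frac1R+h+\sigma^2R+\frac{\Delta}{1-\Delta R/\alpha}.
\label{eq:zeta}
\end{equation}
The flatness measures studied in \cite{ASM} are the edges $z_\pm$ of $\rho$ and the
mean curvature. Under the assumptions of Theorem~\ref{thm}, they are
(Appendix~\ref{app:edges})
\begin{equation}
z_-=\sup_{R<0}\zeta(R),\qquad z_+=\min_{0<R<\alpha/\Delta}\zeta(R),\qquad
\frac1N\Tr\cH\to h+\Delta .
\label{eq:flat}
\end{equation}
At minimizers, the mean curvature is therefore
\[
2\lambda Q+\frac{4}{\pi\sqrt{1+4Q}}
\]
in both tasks. Neither $\alpha$ nor the overlap with the teacher appears. When
$\alpha$ varies at fixed $\lambda$, the mean curvature can thus follow the test
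error only through the norm of the weights.

\section{Discussion and limitations}

We have proved the passage from the order parameters to the spectrum. We have not
solved the equilibrium problem: we prove neither the convergence in \eqref{H} nor
that a replica saddle point gives the true $Q$ and $\epsilon_t$. Both are inputs to
the Hessian computation of \cite{ASM} as well. Where the 1RSB solution is only an
approximation, Theorem~\ref{thm} shows that under \eqref{H} the cubic is still
exact, and only these two numbers need correcting. As in \cite{ASM}, the edges are
those of the limiting law, and we make no claim about outliers.

The condition $c_l=\pm1$ makes the equivalence of the units explicit. The
normalizations $\sum_lc_l=0$ and $\sum_lc_l^2=K$ stated in \cite{ASM} are not enough
by themselves. If half of the $c_l$ vanish, so do at least half of the eigenvalues.
Yet letting $R\to\infty$ in \eqref{eq:zeta} shows that the cubic allows an atom only
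if $\sigma=0$ and $\alpha<1$.

Finally, global minimality is used only in Lemma~\ref{lem:train}(b). The theorem
therefore holds, with $\beta=\infty$, at any stationary point that satisfies
\eqref{H} and has $\av{(\ell'_\mu)^4}$ bounded in probability, whichever algorithm
found it.

\section{AI Disclosure}

This paper, including its proofs, was written by an AI system. No numerical
experiments were run.

\clearpage
\appendix
\begin{center}\Large SUPPLEMENTAL INFORMATION\end{center}

\section{Setting and tools}

Constants $C$ and $O(\cdot)$ do not depend on $N$ or $K$. Constants $C_K$ may depend
on $K$ and $z$. The norm of a matrix is its operator norm, and $\|\cdot\|_F$ is the
Frobenius norm. We use four textbook facts \cite[Chapters 2, 4, 5, 7]{V}.
\begin{itemize}
\item[(F1)] The $N\times P$ matrix $X$ of patterns lies with high probability in
$\Omega=\{\|X\|\le2(\sqrt N+\sqrt P)\}$.
\item[(F2)] A ball or sphere of radius $r$ in a $d$-dimensional normed space contains
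an $\varepsilon$-net of at most $(1+2r/\varepsilon)^d$ points. Also
$\|A\|\le2\max\theta^TAv$, where $\theta,v$ range over $\frac14$-nets of the
Euclidean unit spheres.
\item[(F3)] If a set has standard Gaussian measure at least $\frac12$, a standard
Gaussian vector is farther than $t$ from it with probability at most $e^{-t^2/2}$.
\item[(F4)] If the $Z_i$ are independent and $|Z_i|\le t_i$, then
$\mathbb P(\sum_i(Z_i-\E Z_i)>t)\le\exp(-t^2/(2\sum_it_i^2))$.
\end{itemize}

Let $X_\mu$ be the $N\times K$ matrix whose $l$-th column is $\Pi_l\x^\mu$. Define
$a_\mu,b_\mu\in\mathbb R^K$ by $a_{\mu l}=c_l\varphi'(u_l^\mu)$ and
$b_{\mu l}=c_l\varphi''(u_l^\mu)$. The chain rule gives
\begin{equation}
\cH=\frac1P\sum_\mu X_\mu S_\mu X_\mu^T,\qquad
S_\mu=\ell''_\mu\,a_\mu a_\mu^T+\sqrt K\,\ell'_\mu\diag(b_\mu).
\label{eq:HS}
\end{equation}
Under the assumptions of Proposition~\ref{prop}, which include square loss with erf,
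outputs and labels are $O(\sqrt K)$. Hence for all weights and data
\begin{equation}
|\ell'_\mu|\le C\sqrt K,\qquad |h_l|\le CK,\qquad \|S_\mu\|\le MK,
\label{eq:apriori}
\end{equation}
with $M$ independent of $N$ and $K$.

\section{Equilibrium identities: proof of Lemma~\ref{lem:train}}
\label{app:eq}

\subsection{The shift}

The operator $\partial_l=\w_l\cdot\nabla_{\w_l}$ acts as $u\,d/du$ on functions of
$u_l^\mu$. Since $u\varphi'(u)=-\varphi''(u)/2$,
\[
\partial_l\cL=\frac N{\sqrt K}\,c_l\,\av{\ell'_\mu u_l^\mu\varphi'(u_l^\mu)}
+\lambda nQ_l=n\Big(\lambda Q_l-\frac{h_l}2\Big).
\]
This proves (a) at stationary points, and in particular for $\beta=\infty$.

For finite $\beta$, let $\langle\cdot\rangle$ be the Gibbs average and
$W=\lambda Q_l-h_l/2-1/\beta$. Integration by parts in $\w_l$ gives
\[
\langle W\rangle=0,\qquad n\beta\langle W^2\rangle=\langle\partial_lW\rangle
=2\lambda\langle Q_l\rangle-\tfrac12\langle\partial_lh_l\rangle .
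\]
The first identity and \eqref{eq:apriori} give $\langle Q_l\rangle\le C_K$. Also
$|\partial_lh_l|\le C_K$, because $u\varphi'(u)$ and $u\varphi'''(u)$ are bounded.
Hence $\langle W^2\rangle\le C_K/n$, which proves (a).

\subsection{The residuals}

We use the familiar fact that training on a pattern can only improve the fit to it.
Let $\cL^{(\mu)}=\cL-\ell_\mu/\alpha$, and let $\w^{(\mu)}$ be a trained state for
$\cL^{(\mu)}$, chosen without reference to pattern $\mu$. Then
\begin{equation}
\E\,\ell_\mu(\w)^2\le\E\,\ell_\mu(\w^{(\mu)})^2 .
\label{eq:loo}
\end{equation}
For $\beta=\infty$, add the inequalities $\cL(\w)\le\cL(\w^{(\mu)})$ and
$\cL^{(\mu)}(\w^{(\mu)})\le\cL^{(\mu)}(\w)$ to get
$\ell_\mu(\w)\le\ell_\mu(\w^{(\mu)})$. For finite $\beta$, the Gibbs measure of $\cL$
is that of $\cL^{(\mu)}$ reweighted by a decreasing function of $\ell_\mu$, and this
cannot raise the mean of an increasing function of $\ell_\mu$.

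Given $\w^{(\mu)}$, the output $\hat y^\mu(\w^{(\mu)})$ is a sum of independent
centered terms bounded by $|c_l|/\sqrt K$. Its fourth moment is therefore at most $3$,
and the same bound holds for $y^\mu$. As $(\ell'_\mu)^4=4\ell_\mu^2=(\hat y^\mu-y^\mu)^4$,
inequality \eqref{eq:loo} gives $\E(\ell'_\mu)^4\le8(3+3)=48$. \qed

\section{Direct computation of the spectrum of the Hessian}
\label{app:hess}

\subsection{A uniform resolvent equation}

In this subsection we forget where the $S_\mu$ came from. Let $\mathcal B$ be the set
of all arrays $S=(S_\mu)_{\mu\le P}$ of real symmetric $K\times K$ matrices with
$\|S\|:=\max_\mu\|S_\mu\|\le MK$. The first formula in \eqref{eq:HS} defines $\cH$, and
hence the $R_l$, as functions of $(S,X)$. Fix $z$ with
$\eta=|\mathrm{Im}\,z|\ge2M/\alpha$, and set
\[
\Gamma=\frac{\diag(R_1,\dots,R_K)}{\alpha K},\qquad
T_\mu=S_\mu(I-\Gamma S_\mu)^{-1},\qquad
F_l(S,X)=zR_l-1-R_l\,\av{(T_\mu)_{ll}} .
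\]
The inverse exists because $|R_l|\le1/\eta$ gives $\|\Gamma S_\mu\|\le\frac12$.

\begin{lemma}\label{lem:res}
With high probability, $|F_l(S,X)|\le C_KN^{-1/4}$ for all $l$ and all
$S\in\mathcal B$.
\end{lemma}

\begin{proof}
\emph{One array.} Fix a deterministic $S$. Let $G=(z-\cH)^{-1}$, let $G_\mu$ be the
same resolvent with term $\mu$ removed, and put
\[
Y_\mu=X_\mu^TGX_\mu/P,\qquad \Gamma_\mu=X_\mu^TG_\mu X_\mu/P .
\]
The pattern $\x^\mu$ is independent of $G_\mu$. Given $G_\mu$, the entry
$(\Gamma_\mu)_{lk}$ thus has mean $\delta_{lk}\Tr(\Pi_lG_\mu)/P$ and variance at most
$2N/(\eta P)^2$. Moreover $\Gamma_{ll}=\Tr(\Pi_lG)/P$, and $G-G_\mu$ has rank at most
$K$ and norm at most $2/\eta$. Therefore $\E\|\Gamma_\mu-\Gamma\|^2\le C_K/N$.

The resolvent identity gives $Y_\mu=\Gamma_\mu(I+S_\mu Y_\mu)$, that is,
\[
Y_\mu=(I-\Gamma S_\mu)^{-1}\Gamma
+(I-\Gamma S_\mu)^{-1}(\Gamma_\mu-\Gamma)(I+S_\mu Y_\mu).
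\]
Since $\|Y_\mu\|\le\|\x^\mu\|^2/(\eta P)$, Cauchy--Schwarz bounds the expected norm of
the last term by $C_KN^{-1/2}$. Substituting in the exact identity
\[
zR_l-1=\frac1n\Tr(\Pi_l\cH G)=\alpha K\,\av{(S_\mu Y_\mu)_{ll}}
\]
gives $\E|F_l|\le C_KN^{-1/2}$. By Markov's inequality and (F1), for large $N$ each of
the sets
\[
A_S=\{X\in\Omega:\ \max_l|F_l(S,X)|\le N^{-1/4}\},\qquad S\in\mathcal B,
\]
has probability at least $\frac12$.

\emph{All arrays.} Block $(l,k)$ of $\cH$ is
$P^{-1}\Pi_lX\diag\big(((S_\mu)_{lk})_{\mu\le P}\big)X^T\Pi_k$. For $S,S'\in\mathcal B$
and $X,X'\in\Omega$, changing one factor at a time gives
\[
\|\cH-\cH'\|_F\le C_K\big(\sqrt N\,\|S-S'\|+\|X-X'\|_F/\sqrt N\big).
\]
Also $|R_l-R_l'|\le\|\cH-\cH'\|_F/(\eta^2\sqrt n)$, and $F_l$ is a $C_K$-Lipschitz
function of $(S,R_1,\dots,R_K)$. Hence
\begin{equation}
|F_l(S,X)-F_l(S',X')|\le C_K\big(\|S-S'\|+\|X-X'\|_F/N\big).
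\label{eq:lip}
\end{equation}
By (F2), $\mathcal B$ has an $N^{-1}$-net with at most $e^{C_KN\log N}$ points. By (F3),
except with probability $e^{C_KN\log N-N^{3/2}/2}$, the matrix $X$ is within Frobenius
distance $N^{3/4}$ of $A_{S'}$ for every $S'$ in the net. If also $X\in\Omega$, the
claim follows from \eqref{eq:lip}.
\end{proof}

\subsection{Large width limit}

The next lemma lets us replace functions of the preactivations by their Gaussian means,
however the weights were chosen.

\begin{lemma}\label{lem:lln}
Let $\psi$ be bounded and Lipschitz, and let $\Psi(\w)$ be the $P\times K$ matrix with
entries $\psi(u_l^\mu)-\E_g\psi(\sqrt{Q_l}g)$. With high probability,
$\|\Psi(\w)\|\le C\sqrt{P\log K}$ for all $\w$ with $\max_lQ_l\le K^2$.
\end{lemma}

\begin{proof}
These $\w$ form a ball of radius $K$ in the norm $\max_l\|\w_l\|/\sqrt n$. Take a
$1/K$-net of this ball, and $\frac14$-nets of the unit spheres of $\mathbb R^P$ and
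$\mathbb R^K$. This gives at most $(3K^2)^N9^{P+K}$ triples $(\w,\theta,v)$. For fixed
$\w$ the entries of $\Psi$ are independent and centered, so (F4) gives
\[
\mathbb P(\theta^T\Psi v>t)\le\exp\big(-t^2/(2\|\psi\|_\infty^2)\big).
\]
A union bound with $t=C\sqrt{P\log K}$ and (F2) prove the claim for $\w$ in the net.
Moving $\w$ by $1/K$ changes each column of $\Psi$ by at most $C(\|X\|+\sqrt P)/K$ in
Euclidean norm. On $\Omega$ it therefore changes $\|\Psi\|$ by at most $C\sqrt P$.
\end{proof}

Write $\mathrm{rms}$ for the root mean square of the moduli of the entries of a vector.
The lemma says that for all complex vectors $v$ and $\theta$,
\begin{equation}
\mathrm{rms}_\mu\Big(\frac1K\sum_l\Psi_{\mu l}v_l\Big)\le C\delta_K\,\mathrm{rms}(v),
\qquad
\mathrm{rms}_l\big(\av{\theta_\mu\Psi_{\mu l}}\big)\le C\delta_K\,\mathrm{rms}(\theta).
\label{eq:rms}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop}]
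We work on the events of Lemma~\ref{lem:res} and of Lemma~\ref{lem:lln} for
$\psi=(\varphi')^2$ and $\psi=(\varphi'')^2$. By \eqref{eq:apriori},
Lemma~\ref{lem:res} applies to the array \eqref{eq:HS} of every $\w$. It remains to
compare $\av{(T_\mu)_{ll}}$ with the square bracket in \eqref{eq:general}.

Fix $\mu$, and put $B_l=\sqrt K\ell'_\mu b_{\mu l}$ and $d_l=(1-\Gamma_{ll}B_l)^{-1}$.
By \eqref{eq:apriori}, we can choose $\eta_0\ge2M/\alpha$, independent of $K$, so that
$|\Gamma_{ll}B_l|\le\frac12$ and
$\|\ell''\|_\infty\|\varphi'\|_\infty^2/(\alpha\eta_0)\le\frac14$. All denominators of
the form $1-(\cdots)$ below then have modulus at least $\frac12$. As $S_\mu$ is diagonal
plus rank one, the Sherman--Morrison formula gives
\[
(T_\mu)_{ll}=B_ld_l+\frac{\ell''_\mu\,a_{\mu l}^2\,d_l^2}
{1-\ell''_\mu\sum_k\Gamma_{kk}a_{\mu k}^2d_k}.
\]
We have $d_l=1+O(|\ell'_\mu|/\sqrt K)$ and
$B_ld_l=B_l+\Gamma_{ll}B_l^2+O(|\ell'_\mu|^3/\sqrt K)$. Set
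$\tau_\mu=(\alpha K)^{-1}\sum_ka_{\mu k}^2R_k$. Averaging over $\mu$ and recalling
\eqref{eq:h},
\begin{equation}
\av{(T_\mu)_{ll}}=h_l+\frac{R_l}\alpha\,\av{(\ell'_\mu)^2b_{\mu l}^2}
+\av{\Big(\frac{\ell''_\mu a_{\mu l}^2}{1-\ell''_\mu\tau_\mu}\Big)}
+O\bigg(\frac{1+\av{(\ell'_\mu)^4}}{\sqrt K}\bigg).
\label{eq:expand}
\end{equation}
We now make three replacements in \eqref{eq:expand}, measuring each error by its mean
modulus over $l$.
\begin{enumerate}
\item Replace $\tau_\mu$ by $\tau$. The first bound in \eqref{eq:rms}, with
$\psi=(\varphi')^2$ and $v_l=c_l^2R_l$, shows that the error is at most $C\delta_K$.
\item Replace $a_{\mu l}^2$ by $\Delta_l$. The second bound, with $\psi=(\varphi')^2$ and
$\theta_\mu=\ell''_\mu/(1-\ell''_\mu\tau)$, shows that the error is at most $C\delta_K$.
\item Replace $b_{\mu l}^2$ by $c_l^2\Xi(Q_l)/2$. The second bound, with
$\psi=(\varphi'')^2$ and $\theta_\mu=(\ell'_\mu)^2$, shows that the error is at most
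$C\delta_K\big(\av{(\ell'_\mu)^4}\big)^{1/2}$.
\end{enumerate}
The result is the square bracket in \eqref{eq:general}. The error $C_KN^{-1/4}$ of
Lemma~\ref{lem:res} is below $\delta_K$ for large $N$.
\end{proof}

\subsection{Square loss case: proof of Theorem~\ref{thm}}

Define $\rho$ as the free convolution in the statement. It is compactly supported, and
its R-transform is the sum of those of its two factors, $h+\sigma^2R$ and
$\Delta/(1-\Delta R/\alpha)$ \cite[Section~5.3]{AGZ}. So for large $|z|$,
\begin{equation}
z\cR=1+J(\cR,\cR),\qquad
J(x,y)=x\Big(h+\sigma^2x+\frac\Delta{1-\Delta y/\alpha}\Big).
\label{eq:J}
\end{equation}
Clearing the denominator gives \eqref{eq:cubic}, which extends to all non-real $z$ by
analyticity. It remains to prove convergence.

By Lemma~\ref{lem:train}(a) and \eqref{eq:apriori}, with high probability
$\max_lQ_l\le CK$. Proposition~\ref{prop} thus applies to the trained state for large
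$K$. The right side of \eqref{eq:general} tends to zero by Lemma~\ref{lem:train}(b).
The functions $\Delta(\cdot)$ and $\Xi(\cdot)$ are bounded and Lipschitz, and
$(\ell'_\mu)^2=2\ell_\mu$. Hence \eqref{H} and Lemma~\ref{lem:train}(a) give
\[
\frac1K\sum_l\big(|h_l-h|+|\sigma_l^2-\sigma^2|+|\Delta_l-\Delta|\big)\to0 .
\]
Let $R_{\cH}=K^{-1}\sum_lR_l=N^{-1}\Tr(z-\cH)^{-1}$. Since $\ell''=1$,
\eqref{eq:general} becomes
\begin{equation}
\varepsilon:=\frac1K\sum_l\big|zR_l-1-J(R_l,R_{\cH})\big|\to0 .
\label{eq:approx}
\end{equation}
For large $|\mathrm{Im}\,z|$, the numbers $R_l$, $R_{\cH}$ and $\cR$ all lie in the disc
of radius $\alpha/(2\Delta)$. On this disc $J$ is Lipschitz in each variable, with some
constant $L$. Comparing \eqref{eq:approx} with \eqref{eq:J} gives
\[
(|z|-2L)\,\frac1K\sum_l|R_l-\cR|\le\varepsilon .
\]
Therefore $R_{\cH}(z)\to\cR(z)$ whenever $|\mathrm{Im}\,z|$ is large enough. Probability
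measures converge weakly to $\rho$ if and only if their Stieltjes transforms converge to
$\cR$ on a given countable set with an accumulation point in the upper half-plane
\cite[Section~2.4]{AGZ}. This completes the proof. \qed

\subsection{Edges and mean of the spectrum}
\label{app:edges}

We prove \eqref{eq:flat}. The function
\[
R^2\zeta'(R)=-1+\sigma^2R^2+\frac1\alpha\Big(\frac{\Delta R}{1-\Delta R/\alpha}\Big)^2
\]
equals $-1$ at the origin and increases strictly with $|R|$ on each of $(-\infty,0)$ and
$(0,\alpha/\Delta)$. So the branch of $\zeta^{-1}$ that vanishes at infinity is real and
analytic on $(-\infty,z_-)$ and $(z_+,\infty)$, with $z_\pm$ defined by \eqref{eq:flat}.
This branch continues $\cR$, so by Stieltjes inversion $\rho$ has no mass on these
half-lines. At $z_\pm$ the branch or its derivative diverges, so both points belong to
the support.

For the mean, \eqref{eq:HS} gives
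$N^{-1}\Tr\cH=K^{-1}\sum_l\av{(S_\mu)_{ll}\|\x^\mu_l\|^2/n}$. Replacing
$\|\x_l^\mu\|^2/n$ by $1$ makes an error of expected modulus at most $MK\sqrt{2/n}$. What
remains is $K^{-1}\sum_l(h_l+\av{a_{\mu l}^2})$, which tends to $h+\Delta$ by
\eqref{eq:rms} with $\theta_\mu=1$.

\section{Comparison with the replica coefficients}
\label{app:compare}

Nothing above relies on this appendix. Its purpose is to check that \eqref{eq:cubic} is
the same equation as in \cite{ASM}.

\subsection{Zero temperature}

The 1RSB parameters of \cite{ASM} are $(Q,q_0,r,\delta q,\delta m)$. Let $u,u',v$ be
centered Gaussians with variances $Q,Q,1$, with $\E uu'=q$ and $\E uv=r$. Put
\begin{align*}
\Phi(q)&=\E\varphi(u)\varphi(u'), & D_0&=\E\varphi(u)\varphi(v), &
\delta\Phi&=\delta q\,\E\varphi'(u)^2,\\
\Sigma(q)&=\E\varphi''(u)\varphi(u'), & D_1&=\E\varphi''(u)\varphi(v), &
\delta\Sigma&=\delta q\,\E\varphi'''(u)\varphi'(u).
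\end{align*}
Let $\Phi_\star=\E\varphi(v)^2$. Let $(\kappa_0,\kappa)$ be $(\Phi_\star,1)$ in regression
and $(1,\sqrt{2/(\pi\Phi_\star)})$ in classification. With $q_1=Q$, abbreviate
\begin{gather*}
\Phi_1=\Phi(q_1)-\Phi(q_0),\qquad \Sigma_1=\Sigma(q_1)-\Sigma(q_0),\qquad
\Lambda=\delta q+\delta m(q_1-q_0),\\
V=1+\delta\Phi,\qquad U=V+\delta m\,\Phi_1,\qquad
\mathsf C=\kappa_0+\Phi(q_0)-2\kappa D_0,\qquad \mathsf T=\Sigma(q_1)-\kappa D_1 .
\end{gather*}
In this notation the coefficients of \cite[Appendix~C]{ASM} read
\[
A_1=-\frac{\mathsf T}U+\frac{\delta\Sigma\,\Phi_1}{UV}
+\frac{\mathsf C(\delta\Sigma+\delta m\,\Sigma_1)}{U^2},\qquad
A_2=\frac{\Xi(Q)}4\Big(\frac{\Phi_1}{UV}+\frac{\mathsf C}{U^2}\Big).
\]
They are evaluated at a stationary point of the function $f$ given by
\cite[Appendix~B]{ASM}
\[
2f=\lambda Q+\mathcal E-\frac{\mathcal S}\alpha,\qquad
\mathcal E=\frac{\mathsf C}U+\frac1{\delta m}\ln\frac UV,\qquad
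\mathcal S=\frac{q_0-r^2}\Lambda+\frac1{\delta m}\ln\frac\Lambda{\delta q}.
\]
The stationary value is the prediction for $\min\cL/N$, so the predicted training loss is
$\epsilon_t=f-\lambda Q/2$. We use stationarity in two directions. A dot denotes $d/dt$
at $t=1$.

First multiply $r$ by $t$ and $Q,q_0,\delta q$ by $t^2$. This leaves $\mathcal S$
unchanged. The identity $u\varphi'=-\varphi''/2$ gives
\[
\dot V=-\delta\Sigma,\qquad \dot U=-\delta\Sigma-\delta m\,\Sigma_1,\qquad
\dot{\mathsf C}=\Sigma_1-\mathsf T,
\]
and hence $\dot{\mathcal E}=A_1$. So $\dot f=0$ reads $A_1=-2\lambda Q=-h$.

Next multiply only $\delta q$ and $\delta m$ by $t$. This divides $\mathcal S$ by $t$, so
$\dot f=0$ reads $\dot{\mathcal E}=-\mathcal S/\alpha$. Now $\dot U=U-1$ and
$\dot V=V-1$, so
\[
2\epsilon_t=\mathcal E+\dot{\mathcal E}=\frac{\mathsf C}{U^2}+\frac{\Phi_1}{UV}.
\]
This says that $A_2=\epsilon_t\Xi(Q)/2=\alpha\sigma^2/2$. Both scalings preserve the
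replica symmetric family $q_0=Q$, so that case is included.

\subsection{Positive temperature}

The appendices of \cite{ASM} use the inverse temperature $\tilde\beta=\beta/\alpha$. The
formulas above hold with $q_1<Q$ and
\[
\delta q=\tilde\beta(Q-q_1),\quad \delta m=\tilde\beta m,\quad
\delta\Phi=\tilde\beta(\Phi(Q)-\Phi(q_1)),\quad
\delta\Sigma=\tilde\beta(\Sigma(Q)-\Sigma(q_1)),
\]
after adding to $\mathcal E$, $\mathcal S$, $A_1$ and $4A_2/\Xi(Q)$ the respective terms
\[
\frac{\ln V}{\tilde\beta},\qquad \frac{\ln(Q-q_1)}{\tilde\beta},\qquad
-\frac{\delta\Sigma}{\tilde\beta V},\qquad \frac{\delta\Phi}{\tilde\beta V}.
\]
Under the first scaling we still have $\dot{\mathcal E}=A_1$, while now
$\dot{\mathcal S}=2/\tilde\beta$. Hence $A_1=-2(\lambda Q-1/\beta)=-h$. The predicted
training loss is $\frac12\partial_{\tilde\beta}(\tilde\beta\mathcal E)$ at fixed overlaps
and $m$, which equals $2A_2/\Xi(Q)$. Both coefficients again agree with \eqref{eq:coeff}.

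\end{document}
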